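# Robust Cores and Complexity Dichotomies in Symmetric Friend-Oriented Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of players is robust if it remains stable whenever at most $k$ players disappear. For symmetric friend-oriented games, Igarashi, Ota, Sakurai, and Yokoo gave a polynomial-time algorithm for robust contractual individual stability when $k=1$, and left the complexity of robust core stability open. We prove that deciding whether a robust core stable partition exists in these games is $\Sigma_2^p$-complete for every fixed $k\ge1$, even if no player has more than $24(k+1)$ friends. We also obtain two dichotomies, which cover every fixed $k\ge 1$ and every fixed bound $\omega\ge2$ on the clique number of the friendship graph. For contractual individual stability, the existence problem is polynomial-time solvable if $k=1$ or $k\ge2\omega-2$, and NP-complete otherwise. For individual stability, it is polynomial-time solvable if $(k,\omega)=(1,2)$, and NP-complete otherwise.

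## 1 Introduction

Groups seldom keep all of their members. Researchers change institutions, employees resign, and parties withdraw from alliances. After such a departure, those who remain may no longer wish to stay together.

Hedonic games [1, 3] model group formation by players who care only about the membership of their own coalitions. Igarashi, Ota, Sakurai, and Yokoo [8] added departures to this model. They call a partition *$\alpha$-robust* if it keeps the stability property $\alpha$ after any set of at most $k$ players is deleted. They studied this requirement in symmetric friend-oriented games [5], where each player first maximizes her number of friends and then minimizes her number of enemies.

For these games, they showed that the existence of a robust outcome can be decided efficiently for Nash stability (NS) with any $k$, and for contractual individual stability (CIS) with $k=1$. They stated NP-completeness for CIS with $k=2$ and for individual stability (IS) with $k=1$. They did not treat larger $k$ for these two concepts, and they posed core stability (CR) as an open problem.

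**Our contribution.** We determine the complexity of CIS-, IS-, and CR-robustness in symmetric friend-oriented games for every fixed $k\ge1$.

Our main result is that deciding the existence of a CR-robust partition is $\Sigma_2^p$-complete for every fixed $k\ge 1$. Without deletions, the connected components of the friendship graph always form a core stable partition. Thus one possible failure takes the problem from trivial to complete for the second level of the polynomial hierarchy. Hardness holds for maximum degree $24(k+1)$. This bound has the right order of growth, since the problem is easy for maximum degree at most $k/2$.

For CIS and IS, we locate the boundary of tractability in terms of $k$ and a bound $\omega$ on the clique number. In particular, the tractable case $k=1$ of CIS is joined by the whole range $k\ge2\omega-2$, where linear time suffices for fixed $k$. Our reductions do not rely on those of [8], which have a gap in the arXiv version (Remark 4.6). Table 1 compares the results.

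| Concept | Stated in [8] | This paper (fixed $k\ge1$, $\omega\ge2$) |
|---|---|---|
| CIS | polynomial for $k=1$; NP-complete for $k=2$ | NP-complete if $2\le k\le2\omega-3$; polynomial otherwise (Cor. 4.5) |
| IS | NP-complete for $k=1$ | polynomial if $(k,\omega)=(1,2)$; NP-complete otherwise (Cor. 4.5) |
| CR | open | $\Sigma_2^p$-complete for every $k$, even for maximum degree $24(k+1)$ (Th. 5.5) |

*Table 1. Existence of robust partitions in symmetric friend-oriented games. In the first two rows, our results concern graphs of clique number at most $\omega$.*

**Related work.** Apart from [8], the closest work is by Chen, Csáji, Roy, and Simola [4]. They proved that verifying core stability of a given partition is coNP-complete in friend-oriented games, even for symmetric planar friendship graphs of maximum degree eight. We borrow two ideas from their reductions. A cyclic structure makes a blocking coalition meet every constraint, and a player who can only tie her number of friends limits its size. In the verification problem, the partition is part of the input. Here the graph itself must force most of the partition while leaving room to encode a truth assignment, and the construction must withstand every choice of deleted players.

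Core existence is $\Sigma_2^p$-complete for additively separable games [15], also under strong restrictions [6, 11]. The same holds in a friend-oriented model with unknown agents [2]. These results use games with an empty core, which do not occur in our class. Ismaili et al. [9] proved $\Sigma_2^p$-completeness of a max-min partitioning problem in which agents can be disabled. Their objective concerns the value of coalitions rather than stability. Kreisel et al. [10] studied how equilibria of Schelling games survive the deletion of vertices or edges.

## 2 Preliminaries

A *symmetric friend-oriented game* is given by an undirected *friendship graph* $G$ on a set $N$ of $n$ players, with $m$ edges. Two distinct players are *friends* if they are adjacent and *enemies* otherwise. All games below are of this kind. Let $f(i,S)$ and $e(i,S)$ be the numbers of friends and enemies of $i$ in $S$. For coalitions $S,T$ containing $i$, player $i$ *strictly prefers* $S$ to $T$ if

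$$f(i,S)>f(i,T),\qquad\text{or}\qquad f(i,S)=f(i,T)\ \text{ and }\ |S|<|T|.$$

For a partition $\pi$ of $N$, let $\pi(i)$ be the coalition of $i$, and write $f(i)=f(i,\pi(i))$. Put $\varepsilon(i)=1$ if $i$ has an enemy in $\pi(i)$, and $\varepsilon(i)=0$ otherwise. Player $i$ is *alone* if $\pi(i)=\{i\}$. A *leaf of $i$* is a player whose only friend is $i$. Two distinct coalitions of $\pi$ are *adjacent* if an edge joins them.

We use the following stability notions for a partition $\pi$.

- It is *individually rational* (IR) if nobody strictly prefers being alone.
- It is *core stable* (CR) if no nonempty $S$ *blocks* it, where $S$ blocks if every $i\in S$ strictly prefers $S$ to $\pi(i)$.
- It is *individually stable* (IS) if there is no *IS-deviation*. This is a move of one player to another coalition, possibly empty, that makes her strictly better off and makes no member of that coalition worse off.
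- It is *contractually individually stable* (CIS) if there is no *CIS-deviation*. This is an IS-deviation that also makes nobody in the abandoned coalition worse off.

In our games, CR $\Rightarrow$ IS $\Rightarrow$ CIS $\Rightarrow$ IR [8, Lemmas 2.1 and 2.2].

## 3 Agent failure in friend-oriented games

**Definition 3.1** ([8]). Let $k\ge1$ and $\alpha\in\{\mathrm{CR},\mathrm{IS},\mathrm{CIS},\mathrm{IR}\}$. For $X\subseteq N$, let $\pi_{-X}$ be obtained by removing the players of $X$ from their coalitions. A partition $\pi$ is *$\alpha$-robust* if $\pi_{-X}$ satisfies $\alpha$ in $G-X$ for every $X$ with $0\le|X|\le k$.

The implications above carry over to robustness. Call a coalition *small* if it is a clique of at most $k+1$ players, and *large* if each member has at least $k+1$ friends in it. The next lemma is essentially Lemma 4.1 of [8].

**Lemma 3.2.** *A partition is IR-robust if and only if each of its coalitions is small or large.*

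*Proof.* Individual rationality fails exactly when a player is left with an enemy and no friend. So $\pi$ is IR-robust if and only if $\varepsilon(i)=1$ implies $f(i)\ge k+1$. Small and large coalitions satisfy this condition.

Conversely, assume the condition and consider a coalition that is not large. Some member has at most $k$ friends in it, and hence no enemy. The coalition therefore has at most $k+1$ members. Then every member has at most $k$ friends in it, so nobody has an enemy. ∎

For individual deviations, robustness reduces to local inequalities.

**Lemma 3.3.** *Let $\pi$ be IR-robust. Consider all pairs $(i,T)$ with $T\in\pi\setminus\{\pi(i)\}$ and $f(i,T)\ge1$. Then $\pi$ is CIS-robust if and only if every such pair satisfies*

$$f(i)+e(i,T)\ge k+1, \tag{1}$$

*and $\pi$ is IS-robust if and only if every such pair satisfies*

$$e(i,T)\ge k+1\quad\text{or}\quad f(i)+e(i,T)-f(i,T)\ge k+\varepsilon(i). \tag{2}$$

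*Proof.* By IR-robustness, a move to a coalition containing no friend of the mover is never profitable. The survivors of $T$ accept $i$ exactly when all her enemies in $T$ have been deleted. The survivors of $\pi(i)$ let her leave exactly when all her friends in $\pi(i)$ have been deleted. Deleting precisely these $f(i)+e(i,T)$ players also makes the move profitable. This gives (1).

An IS-deviation to $T$ requires $e(i,T)\le k$. Once these enemies are deleted, the move is made most attractive by spending the remaining deletions on friends of $i$ in $\pi(i)$. This leaves her $\max\{0,f(i)-k+e(i,T)\}$ friends. The move is then unprofitable exactly when this number is at least $f(i,T)+\varepsilon(i)$. Since $f(i,T)\ge1$, this gives (2). ∎

Hence the existence problems for CIS-robustness and IS-robustness belong to NP. We record two further consequences.

**Corollary 3.4.**

*(a) In a CIS-robust partition, adjacent small coalitions $Q,T$ satisfy $|Q|+|T|\ge k+3$.*

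*(b) Let $k=1$ and let $\pi$ be IS-robust. If a friend of $i$ is alone, then $\pi(i)$ is large, and either $f(i)\ge3$ or $\pi(i)$ is a triangle.*

*Proof.* For (a), apply (1) to a player $i\in Q$ with a friend in $T$. We have $f(i)=|Q|-1$ and $e(i,T)\le|T|-1$. For (b), condition (2) gives $f(i)\ge2+\varepsilon(i)$, and the claim follows from Lemma 3.2. ∎

## 4 CIS-robustness and IS-robustness

We begin with the algorithms. When all cliques are small relative to $k$, a CIS-robust partition can be described by a single set of players. Let $D$ be the largest, possibly empty, set in which every member has at least $k+1$ friends. It is found in linear time by repeatedly removing vertices of degree at most $k$.

**Theorem 4.1.** *Suppose that $G$ has clique number at most $\omega$ and that $k\ge2\omega-2$. Then the existence of a CIS-robust partition can be decided in time $O(4^k(n+m))$. If moreover $|D|\ge2k+1$, such a partition exists if and only if every component of $G-D$ is a clique.*

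*Proof.* For $B\subseteq N$, let $\pi_B$ consist of $B$, if it is nonempty, and the components of $G-B$.

Take a CIS-robust partition and merge its large coalitions into one set $B\subseteq D$. This preserves (1). Indeed, members of $B$ have at least $k+1$ friends, and an outsider has at least as many enemies in $B$ as in any of its parts. Since $2\omega<k+3$, no two small coalitions are adjacent, by Corollary 3.4(a). Thus the merged partition is $\pi_B$, and all components of $G-B$ are cliques.

If $|D|\le2k$, we test $\pi_B$ for every $B\subseteq D$. By Lemmas 3.2 and 3.3, each test takes linear time.

Now let $|D|\ge2k+1$. The stated condition is necessary, because $G-D$ is an induced subgraph of $G-B$. Conversely, if it holds, then $\pi_D$ is IR-robust. By maximality of $D$, every player outside $D$ has at most $k$ friends in $D$, and therefore at least $k+1$ enemies there. So $\pi_D$ satisfies (1). ∎

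The second algorithm adapts the outer elimination sequences of [8] to individual stability.

**Theorem 4.2.** *For $k=1$ and triangle-free $G$, the existence of an IS-robust partition can be decided in polynomial time.*

*Proof.* We maintain a collection of *fixed pairs*, initially empty. Let $P$ be their union and let $G'=G-P$. Suppose that a vertex $i$ has exactly one neighbor $j$ in $G'$. We fix the pair $\{i,j\}$ if

- $i$ has a friend in $P$, or
- at most two neighbors of $j$ in $G'$ have degree at least two in $G'$.

We repeat this step as long as possible.

We claim, by induction, that every IS-robust partition contains every fixed pair. Given the earlier pairs, Lemma 3.2 shows that $i$ is either alone or paired with $j$. Suppose that she is alone. As there are no triangles, Corollary 3.4(b) shows that each of her friends has at least three friends in a large coalition. In the first case this fails for the friend in $P$, and in the second case it fails for $j$. This proves the claim.

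When the process stops, reject if an isolated vertex of $G'$ has a friend in $P$. This is correct because that vertex would have to be alone, contrary to Corollary 3.4(b). Otherwise, let $B$ be the set of vertices of degree at least two in $G'$. Form the fixed pairs and the coalition $B$, if it is nonempty, and leave everyone else alone.

Since the process has stopped, every friend of a lone player lies in $B$ and has at least three friends in $B$. Every other member of $B$ has all her neighbors in $G'$ inside $B$. Hence $B$ is large, and the partition is IR-robust. We check (2).

- If $T$ is a singleton, then $f(i)\ge3$, which suffices.
- If $T$ is a pair, then $f(i,T)=e(i,T)=1$. Player $i$ is paired or lies in $B$, so $f(i)\ge1+\varepsilon(i)$.
- If $T=B$, a friend of $i$ in $B$ has two friends in $B$. Both are enemies of $i$, so $e(i,T)\ge2$.

Thus the partition is IS-robust. ∎

We now show that all remaining cases are hard, apart from CIS with $k=1$. SAT is NP-complete when every variable occurs at most three times [14]. After eliminating pure literals, we may assume that every literal occurs in at most two clauses. We also assume that no clause is empty.

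Our reductions share a *skeleton*. It contains a complete bipartite graph with sides $H_1,H_2$, each of size $k+1$. It also has a player for each literal and a player for each clause. A clause is a friend of its literals and of $k$ players of $H_2$. Each literal receives enough friends in $H_1$ to have exactly $k+1$ friends in the skeleton. The skeleton is bipartite, with $H_2$ and the literals on one side.

For a satisfying assignment, let $B$ consist of $H_1$, $H_2$, the clauses, and the true literals. Then $B$ is large. In each construction below, every player outside $B$ is an enemy of all of $H_2$. Therefore (1) and (2) always hold for $T=B$.

**Theorem 4.3.** *For every fixed $k\ge2$, deciding the existence of a CIS-robust partition is NP-complete on graphs of clique number at most $\lceil(k+3)/2\rceil$.*

*Proof.* Put $p=\lfloor(k+3)/2\rfloor$ and $q=\lceil(k+3)/2\rceil$. Then $p+q=k+3$, $2\le p\le k$, and $3\le q\le k+1$.

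*Construction:* For each variable $x$, add to the skeleton a clique $P_x$ of size $p-1$ and a clique $Q_x$ of size $q$. Join every player of $P_x$ to both $x$ and $\bar x$. Add a single edge $v_xu_x$ with $v_x\in P_x$ and $u_x\in Q_x$. The clique number is $q$, and no clause lies in a triangle.

*Correctness:* Given a satisfying assignment, form $B$, each $Q_x$, and each $P_x$ together with the false literal of $x$. All these coalitions are small or large. Condition (1) holds if $i\in B$ or $T=B$. The only other edges between coalitions are the edges $v_xu_x$. At either end of such an edge, the left side of (1) equals $p+q-2=k+1$. So the partition is CIS-robust.

Conversely, let $\pi$ be CIS-robust. The players of $Q_x\setminus\{u_x\}$ have at most $k$ friends, so their coalitions are small. Then $\pi(u_x)$ is small as well. So is $\pi(v_x)$, since $v_x$ has only $p\le k$ friends other than $u_x$. Corollary 3.4(a) excludes two possibilities.

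- If $u_x\in\pi(v_x)$, then $\pi(v_x)=\{u_x,v_x\}$. This pair is adjacent to a small coalition of size at most $q-1$, but $q+1<k+3$.
- If $\pi(v_x)\subseteq P_x$, then $\pi(v_x)$ and $\pi(u_x)$ are adjacent and have at most $p+q-1$ members in total.

Hence the clique $\pi(v_x)$ consists of a subset of $P_x$ and exactly one literal of $x$. Declare that literal false.

Suppose that all literals of some clause are false. The clause player then has at most $k$ friends in her coalition, which is therefore small and of size at most two. It is adjacent to a small coalition of size at most $p$. Since $p+2<k+3$, this contradicts Corollary 3.4(a). ∎

**Theorem 4.4.** *Deciding the existence of an IS-robust partition is NP-complete (a) on bipartite graphs for every fixed $k\ge2$, and (b) on graphs of clique number at most three for $k=1$.*

*Proof of (a). Construction:* For each variable $x$, add a player $v_x$ whose friends are $x$ and $\bar x$. The graph remains bipartite.

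*Correctness:* Given a satisfying assignment, form $B$ and pair each $v_x$ with its false literal. An outside player $i$ with a friend in such a pair $T$ lies in $B$ and has $f(i,T)=e(i,T)=1$. As $f(i)\ge k+1$, condition (2) holds.

Conversely, let $\pi$ be IS-robust. Since $k\ge2$, the coalition of $v_x$ is small. Suppose that $v_x$ is alone. Then (2) gives $f(x)\ge k+1+\varepsilon(x)$. The literal $x$ has only $k+1$ other friends, so $\pi(x)$ is large and $\varepsilon(x)=0$. Such a coalition contains a triangle, which is impossible.

Thus each $v_x$ is paired with a literal, which we declare false. A clause with only false literals would lie in a small coalition of size at most two, adjacent to a pair. Since $4<k+3$, Corollary 3.4(a) rules this out.

*Proof of (b). Construction:* Make each clause a friend of both players of $H_2$, and give it two leaves. For each variable $x$, add a player $v_x$ with two leaves. For each $\ell\in\{x,\bar x\}$, add a player $a_\ell$ with one leaf, and make $\{v_x,a_\ell,\ell\}$ a triangle. There are no other triangles, so the clique number is three.

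*Correctness:* Given a satisfying assignment, form $B$ and the triangles of the false literals. For each true literal $\ell$, pair $a_\ell$ with her leaf. All other leaves are alone. This partition is IR-robust, and we check (2) for $T\ne B$.

- If $T$ is a triangle, every outsider has at least two enemies in it.
- If $T$ is the pair containing $a_\ell$, then $i\in\{v_x,\ell\}$. In both cases $f(i)\ge2$ and $f(i,T)=e(i,T)=1$.
- If $T$ is a singleton, then either $\pi(i)$ is a triangle, or $i$ is a clause with $f(i)\ge3$.

Conversely, let $\pi$ be IS-robust. Each leaf is alone or paired with her friend. By Corollary 3.4(b), each $a_\ell$ is therefore paired with her leaf or has the coalition $\{v_x,a_\ell,\ell\}$.

At least one leaf of $v_x$ is alone. If both $a_x$ and $a_{\bar x}$ were paired with their leaves, the only friends of $v_x$ available for a large coalition would be $x$ and $\bar x$. These two are enemies, contrary to Corollary 3.4(b). So $\pi(v_x)$ is one of the two triangles, and we declare its literal false.

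Each clause also has a leaf who is alone, and it lies in no triangle. Hence it has at least three friends in a large coalition. One of them must be a literal, and that literal is true. ∎

Igarashi et al. [8, Theorem 5.6] proved that the existence of a CIS-robust partition can be decided in polynomial time for $k=1$, on every friendship graph. Together with Theorems 4.1–4.4, this yields the two dichotomies.

**Corollary 4.5.** *Fix $k\ge1$ and $\omega\ge2$, and consider symmetric friend-oriented games of clique number at most $\omega$.*

1. *Deciding the existence of a CIS-robust partition is in P if $k=1$ or $k\ge2\omega-2$, and is NP-complete otherwise.*
2. *Deciding the existence of an IS-robust partition is in P if $(k,\omega)=(1,2)$, and is NP-complete otherwise.*

**Remark 4.6.** The reductions from Exact-3-Cover in Theorems 5.7 and 5.8 of the arXiv version of [8] overlook a partition. Suppose that every element lies in at least two sets. In the notation of that paper, put all vertex players and all set-gadget players in one coalition, form the triangles $\{f_v^1,f_v^2,e_v\}$, and leave any dummy players alone. By Lemma 3.3, this partition is robust whether or not an exact cover exists. Theorems 4.3 and 4.4 show that both statements are nevertheless true.

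## 5 CR-robustness

We now consider group deviations. Our first task is to force prescribed coalitions to form. Leaves can do this, because they give a player an outside option that her coalition must match even after $k$ deletions.

**Lemma 5.1.** *Let $\pi$ be CR-robust, and let $i$ have $t\ge2$ leaves. Then these leaves are alone, and $f(i)\ge t+k+\varepsilon(i)$.*

*Proof.* By Lemma 3.2, each leaf is alone or paired with $i$. If one is paired with $i$, then deleting her lets $i$ block with another leaf. Hence all the leaves are alone.

Now delete $\min\{k,f(i)\}$ friends of $i$ in $\pi(i)$. Every leaf strictly prefers the coalition of $i$ and all $t$ leaves to being alone. In that coalition, $i$ has $t$ friends and no enemy. Since it does not block, $\max\{0,f(i)-k\}\ge t+\varepsilon(i)$. ∎

We use this lemma in two gadgets. A *lock of size $\theta\ge k+3$* for a player $i$ is a clique $K_i$ consisting of $i$, a new *anchor* $a_i$, and $\theta-2$ new *fillers*. The anchor also has $\theta-k-1$ new leaves. The new players have no further friends.

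**Lemma 5.2.**

*(a) In every CR-robust partition, $K_i$ is a coalition and the leaves of $a_i$ are alone.*

*(b) Let $\pi$ be any partition in which $K_i$ is a coalition and these leaves are alone. Suppose that $S$ blocks $\pi_{-X}$, where $|X|\le k$, and put $\xi=|X\cap K_i|$. Then:*

- *$S$ contains no filler of $K_i$, and it contains a leaf of $a_i$ only if $a_i\in S$;*
- *if $a_i\in S$, then $\xi=k$ and $S$ contains $i$ and all leaves of $a_i$;*
- *if $i\in S$, then $f(i,S)\ge\theta-\xi$.*

*Proof.* (a) By Lemma 5.1, the leaves are alone and $f(a_i)\ge\theta-1+\varepsilon(a_i)$. The anchor has exactly $\theta-1$ other friends, so $\pi(a_i)=K_i$.

(b) Each survivor of $K_i$ has $\theta-1-\xi$ friends and no enemy in $\pi_{-X}$. To improve, she needs at least $\theta-\xi$ friends in $S$. A filler does not have that many surviving friends. The anchor can then obtain at most $\theta-k$ friends, namely $i$ and her leaves. Finally, a leaf can improve only by joining $a_i$. ∎

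The second gadget forces arbitrarily many players together while keeping degrees bounded. From now on, put

$$d=2k+2,\qquad s=4d.$$

Let $\beta\ge s+3$ be odd, and let $L=(\beta-s+1)/2\ge2$. A *$\beta$-chain* has players $h_1,\dots,h_{L+s-1}$ and $g_1,\dots,g_L$. For each $j\le L$, let $W_j=\{h_j,\dots,h_{j+s-1}\}$, make $W_j\cup\{g_j\}$ a clique, and give $g_j$ exactly $s-k-1$ new leaves. There are no other edges within the chain.

The *body* of the chain consists of the players $h_j$ and $g_j$, so it has size $2L+s-1=\beta$. The *head* is $\{h_1,\dots,h_d\}$. Only players of the head will have friends outside the chain.

**Lemma 5.3.** *In every CR-robust partition, the body of a chain is contained in a single coalition.*

*Proof.* By Lemma 5.1, the coalition of $g_j$ contains at least $s-1+\varepsilon(g_j)$ players of $W_j$. Since $|W_j\cup W_{j+1}|=s+1<2(s-1)$, the players $g_j$ and $g_{j+1}$ share a coalition. Thus all the $g_j$ do. They are enemies of one another and $L\ge2$, so $\varepsilon(g_j)=1$ for every $j$. Their coalition therefore contains every $W_j$. ∎

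We reduce from the following $\Sigma_2^p$-complete problem [12, 13]. The input is a CNF formula with at most three literals per clause, whose variables are divided into *outer* and *inner* variables. The question is whether some assignment of the outer variables has no satisfying extension. We allow repeated clauses, and we need the following normal form.

**Lemma 5.4.** *The problem remains $\Sigma_2^p$-hard under these restrictions:*

- *for every variable $u$, the formula contains the clause $(u\vee\bar u)$;*
- *every inner literal occurs in at most four clauses;*
- *for every outer variable $x$, the literal $x$ occurs in exactly $d$ clauses and $\bar x$ occurs in exactly $d+1$ clauses.*

*Proof.* Discard unused variables. For each variable $u$, replace its occurrences by new inner variables $u_1,\dots,u_t$. Express each of $u\leftrightarrow u_1,\ u_1\leftrightarrow u_2,\dots,u_{t-1}\leftrightarrow u_t$ by two clauses. Each outer literal now occurs once, and each inner literal occurs at most three times.

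Add $(y\vee\bar y)$ for every inner variable $y$. For every outer variable $x$, duplicate the clause containing $\bar x$, and then add $d-1$ copies of $(x\vee\bar x)$. None of these steps changes which outer assignments have a satisfying extension. ∎

In the reduction, a partition encodes an outer assignment, and a blocking coalition encodes a satisfying extension. One player, the root, can join a blocking coalition only if all $k$ deletions are spent on her lock. Another, the meter, limits the size of that coalition.

**Theorem 5.5.** *For every fixed $k\ge1$, deciding whether a symmetric friend-oriented game has a CR-robust partition is $\Sigma_2^p$-complete, even if every player has at most $24(k+1)$ friends.*

*Proof.* The problem asks whether there is a partition $\pi$ such that, for all $X$ with $|X|\le k$ and all $S\subseteq N\setminus X$, the set $S$ does not block $\pi_{-X}$. So it belongs to $\Sigma_2^p$. For hardness, take a formula as in Lemma 5.4, with $\mu$ clauses and $\nu$ variables.

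*Construction:* Let $b$ be the least integer such that $b\ge\max\{(k+4)\mu+2,\ s+3\}$ and

$$\beta=b+\mu+\nu+d+1$$

is odd. We build the graph in five steps.

1. The *frame* $F$ consists of $b$ players placed on a cycle, with an edge between any two at cyclic distance at most $k+1$. This graph is $d$-regular and $d$-connected [7]. In particular, at least $d$ of its edges leave every nonempty proper subset of $F$. Choose two frame players, the *root* $r$ and the *meter* $z$.
2. Create a player for each literal and for each clause. Each clause is a friend of its literals and of $k+4$ players of $F\setminus\{r,z\}$. Different clauses use disjoint sets of frame players.
3. Give each clause player and each player of $F\setminus\{z\}$ a lock. Its size $\theta_i$ is $k+5$ for a clause and $d+k+1$ for the root. For any other frame player $i$, it is the number of friends she has after Step 2, which is $d$ or $d+1$. All these sizes are at least $k+3$. The anchor $a_r$ has $d$ leaves.
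4. Add a $\beta$-chain with body $C_z$, and join $z$ to every player of its head.
5. For each outer variable $x$, form a clique $A_x$ from $x$, $\bar x$, and $d-1$ new players. Add a $\beta$-chain with body $C_x$. Join every player of its head to all $d$ players of $A_x\setminus\{x\}$.

The construction takes polynomial time. A player $h_j$ outside the head has at most $2(s-1)+s$ friends, and a player of the head has fewer than $s+3d$. All remaining players have at most $2s$ friends. Hence the maximum degree is at most $3s=24(k+1)$.

*Correctness:* **Suppose first that $\pi$ is CR-robust.** By Lemma 5.2(a), every lock is a coalition. By Lemma 5.3, every body lies within one coalition.

For an outer variable $x$, the literal $x$ shares her coalition with no clause, so $f(x)\le d$. Set $x$ to false if $f(x)=d$ and $|\pi(x)|\le\beta$, and to true otherwise. If $x$ is set to false, then $A_x\subseteq\pi(x)$. This coalition has no room for $C_x$, so it is disjoint from $C_x$. Consequently $f(\bar x)=d$.

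Assume, for a contradiction, that this outer assignment has a satisfying extension. Let $X$ consist of $k$ fillers of $K_r$. Let $S$ consist of the frame, all clauses, the $\nu$ true literals, the anchor $a_r$, and her $d$ leaves. Then $|S|=\beta$. We check that every member strictly prefers $S$ to her coalition in $\pi_{-X}$.

- A player $i\in F\setminus\{r,z\}$ has $\theta_i$ friends instead of $\theta_i-1$.
- A clause has at least $k+5$ friends instead of $k+4$.
- The players $r$ and $a_r$ each have $d+1$ friends instead of $d$.
- The leaves of $a_r$ and the true inner literals have at least one friend instead of none.
- The meter has $d$ friends in $S$. Either she has no friend in $\pi(z)$, or $\pi(z)\supseteq C_z\cup\{z\}$. In the latter case, she has $d$ friends in a coalition of size greater than $\beta$.
- A true outer literal $x$ has $d$ friends in $S$, whereas $f(x)<d$ or $|\pi(x)|>\beta$.
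- A true outer literal $\bar x$ has $d+1$ friends instead of $d$.

Thus $S$ blocks $\pi_{-X}$, a contradiction. The outer assignment therefore has no satisfying extension.

**Conversely, suppose that an outer assignment $\sigma$ has no satisfying extension.** Let $\pi$ consist of the following coalitions:

- all locks, and $C_z\cup\{z\}$;
- $A_x\cup C_x$, for each outer variable $x$ that is true under $\sigma$;
- $A_x$ and $C_x$ separately, for each outer variable $x$ that is false under $\sigma$;
- singletons for the leaves of all anchors and chains, and for the inner literals.

Assume that a nonempty set $S$ blocks $\pi_{-X}$, where $|X|\le k$. We reach a contradiction through four claims.

**Claim 1.** *The set $S$ contains no player of a chain. Moreover, $S\cap A_x\subseteq\{x,\bar x\}$ whenever $x$ is true under $\sigma$.*

Fix a chain, and let $C\in\pi$ contain its body. Let $I$ be the set of members of $C$ all of whose friends lie in $C$. There are three cases.

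- If $C=C_x$, then $I$ consists of the players $h_j$ outside the head.
- If $C=C_z\cup\{z\}$, then $I$ consists of all the players $h_j$.
- If $C=A_x\cup C_x$, then $I$ consists of all the players $h_j$ and the $d-1$ players of $A_x\setminus\{x,\bar x\}$.

In each case, $I\setminus X$ induces a connected graph. Indeed, any two players $h_j$ whose indices differ by at most $k+1$ are friends, and some player of the head survives. Also, every member of $C\setminus I$ has at least $\min\{s-d,d-1\}\ge k+1$ friends in $I$, and hence a friend in $I\setminus X$.

A player of $I\cap S$ already has all her surviving friends in $C\setminus X$. She can improve only if $S$ contains all of them and $|S|<|C\setminus X|$. If such a player existed, applying this observation along the edges of $I\setminus X$ would give $C\setminus X\subseteq S$, contradicting the size bound. Therefore $I\cap S=\emptyset$.

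A player of the head now has at most $3d-1$ friends in $S$: the other $d-1$ players of the head, at most $d$ players $g_j$, and at most $d$ players outside the chain. In $C\setminus X$ she has at least $s-k>3d-1$ friends, so she is not in $S$. Next, each $g_j$ has at most $s-k-1$ friends in $S$ and at least $s-k$ in $C\setminus X$, so $g_j\notin S$. Her leaves cannot improve without her. This proves Claim 1.

For each frame or clause player $i$, define

$$\delta_i=|X\cap\pi(i)|+\begin{cases}1&\text{if } i\ne z\text{ and }a_i\in S,\\0&\text{otherwise.}\end{cases}$$

These players lie in distinct coalitions, and by Lemma 5.2(b) at most one anchor belongs to $S$. Hence

$$\sum_i\delta_i\le k+1. \tag{3}$$

Put $\theta_z=d$. Every frame or clause player $i\in S$ satisfies

$$f\bigl(i,S\setminus\pi(i)\bigr)\ge\theta_i-\delta_i. \tag{4}$$

For $i\ne z$, this follows from Lemma 5.2(b). For $z$, it follows from Claim 1, since she retains at least $d-\delta_z$ friends in $\pi_{-X}$.

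**Claim 2.** *The set $S$ contains a frame player.*

Suppose not. By (3) and (4), a clause in $S$ needs at least $(k+5)-(k+1)=4$ friends in $S$ outside its lock, but it has at most three literals. So $S$ contains no clause. By Lemma 5.2(b), it then contains no member of a lock and no leaf of an anchor. It contains no inner literal either, since such a player would have no friend in $S$.

By Claim 1, some member of $S$ therefore lies in a clique $A_x$, and all her friends in $S$ lie in $A_x$. If $A_x\in\pi$, she already has these friends and no enemy, so she does not improve. Otherwise, Claim 1 gives her at most one friend in $S$, compared with at least $d-k\ge2$ in $\pi_{-X}$. This proves Claim 2.

**Claim 3.** *The set $S$ contains the whole frame, the anchor $a_r$, and her leaves. Moreover, $X\subseteq K_r$, and $\delta_i=0$ for all $i\ne r$.*

A frame player $i$ has at most $\theta_i$ friends outside $\pi(i)$. If $i\in S$, then by (4) at most $\delta_i$ of them are missing from $S$. By (3), at most $k+1<d$ frame edges leave $F\cap S$. This set is nonempty by Claim 2, so it equals $F$.

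The root has only $d$ friends outside her lock, while $\theta_r=d+k+1$. Thus (4) forces $\delta_r=k+1$. This means that $|X\cap K_r|=k$ and $a_r\in S$. The rest of Claim 3 follows from (3) and Lemma 5.2(b).

**Claim 4.** *The literals in $S$ form a satisfying assignment that extends $\sigma$.*

Every clause is a friend of some $i\in F\setminus\{r,z\}$. Since $i\in S$ and $\delta_i=0$, inequality (4) puts that clause in $S$. Applied to the clause, (4) requires $k+5$ friends outside its lock, of which only $k+4$ can be frame players. So $S$ contains a literal of every clause. The clauses $(u\vee\bar u)$ show that it contains a literal of every variable.

We have now found $b+\mu+\nu+d+1=\beta$ members of $S$. The meter has exactly $d$ friends both in $S$ and in $C_z\cup\{z\}$. The latter coalition has size $\beta+1$ and is disjoint from $X$. Since she improves, $|S|\le\beta$. Hence $S$ contains exactly one literal of each variable, and no players beyond those counted. These literals form a satisfying assignment.

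Finally, let $x$ be an outer variable. A literal of $x$ that lies in $S$ has only her clauses as friends there. If $x$ is true under $\sigma$, then $\bar x$ has $2d$ friends in $\pi_{-X}$ and would have only $d+1$ in $S$. So $\bar x\notin S$. If $x$ is false under $\sigma$, then the literal $x$ has $d$ friends and no enemy in $\pi_{-X}$, and she would have $d$ friends in $S$. So $x\notin S$. This proves Claim 4.

Claim 4 contradicts the choice of $\sigma$. Hence $\pi$ is CR-robust. ∎

The degree in Theorem 5.5 must grow linearly with $k$, unless $\mathrm{P}=\mathrm{NP}$.

**Proposition 5.6.** *If every player has at most $k/2$ friends, then a CR-robust partition exists if and only if every component of $G$ is a clique.*

*Proof.* In a CR-robust partition, every coalition is small and has at most $k/2+1$ members. By Corollary 3.4(a), no two coalitions are adjacent, so the components are cliques. Conversely, if the components are cliques, then the partition into components gives each player all her surviving friends and no enemy after any deletion. ∎

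## 6 Conclusion

We have determined, for every fixed $k\ge1$, the complexity of deciding whether a symmetric friend-oriented game has a CIS-, IS-, or CR-robust partition. For the first two concepts, the classification also covers every fixed bound on the clique number.

Several questions remain. Our reduction for the core uses cliques whose size grows with $k$, and we do not know whether $\Sigma_2^p$-hardness persists on triangle-free graphs. We also do not know whether the factor $4^k$ in Theorem 4.1 can be replaced by a polynomial. Finally, our locks rely on the fact that an indifferent player does not join a blocking coalition, so our reduction does not settle robustness of the strict core.
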